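# FedAudit: Winning the Backdoor Game in Federated Learning with One Benign Client

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) allows compromised clients to plant backdoors in a shared model. Game-theoretic defenses respond by reverse engineering the trigger and down-weighting the models that react to it. However, a secret trigger can take exponentially many queries to find. We show that the defender can attain the value of the game without finding it. Our defense, FedAudit, combines $n$ arbitrary black-box models using weights that depend on the test input. It applies whenever a triggered input determines its trigger up to a list of $M$ possibilities, as is the case for image patches and text suffixes with arbitrary content. We prove that its worst-case risk over all triggers is within $\varepsilon$ of that of the most robust of the $n$ models, even if an unbounded attacker built all the others. For each fixed $\varepsilon$, a prediction costs $\mathrm{poly}(M,n)$ queries and $\mathrm{polylog}(Mn)$ clean examples, regardless of the number of triggers. The dependence on the list size is $M^{O(1/\varepsilon)}$, and we prove that $M^{\Omega(1/\varepsilon)}$ is necessary in general, already for two models.

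## 1 Introduction

In federated learning, a server builds a model from the contributions of clients that it cannot inspect. A compromised client can use this position to plant a backdoor: the model behaves normally on clean inputs and follows the attacker on inputs that carry a trigger [1, 20].

Jia et al. [10] treat this conflict as a minimax game. In their defense, FedGame, the server reverse engineers a trigger, pastes it on a small clean dataset, and gives each client a *genuine score* according to how its model reacts. The score measures behavior, so it needs no benign majority, and their experiments tolerate 80% compromised clients. Their theorem does not explain this success. It bounds a distance between parameters for strongly convex losses, and it assumes that the scores under attack stay close to the scores without attack. This leaves a basic question:

*Can an efficient server, using behavioral scores and little clean data, keep the attack success rate at the level of a benign model when almost every client is compromised?*

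Reverse engineering cannot deliver this in general. A model that reacts only to one secret $\lambda$-bit patch looks benign until about $2^\lambda$ queries have been made.

In this work, we answer the question positively by changing the order of play. To use a backdoor, the attacker must hand over an input that contains the trigger. The server can then transplant each region of that input onto its own data and score the models. Doing this once can fail on *every* triggered input (Example 4.2). The regions also carry information about the underlying clean input, so the attacker can steer the scores toward a model that errs on exactly that input.

FedAudit prevents such steering by rehearsing the whole defense, recursively, on fresh inputs that carry each suspected trigger. A full recursion would take quasi-polynomial time. We make it polynomial by running multiplicative weights over the suspected triggers through nested rejection sampling.

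Our contributions are as follows:

- We prove that FedAudit matches the best candidate model up to an additive $\varepsilon$, in polynomial time for fixed $\varepsilon$ (Theorem 5.6). The guarantee covers attack success rate and clean accuracy together. It assumes nothing about architectures, convexity, the form of the data distribution, or the number of compromised clients.
- We extend the guarantee to attackers who choose the trigger after seeing the entire deployed defense (Corollary 5.7).
- We prove that the exponent of $M$ is optimal up to a constant factor, against defenders with unlimited computation (Theorem 5.8).

## 2 Related Work

**Defenses against Backdoor Attacks in FL.** FLTrust [3] scores updates against a server dataset. FedGame [10] scores models against a trigger recovered by a method such as Neural Cleanse [19]. Neither bounds the attack success rate under arbitrary attacks. Certified voting defenses [4, 15] bound the effect of malicious clients, but need benign groups to win the vote. We take the game and the behavioral scores from [10], and we need only one good candidate.

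**Defenses at Inference Time.** Backdoors can be computationally undetectable [7]. Goldwasser et al. [8] mitigate them without detection when the ground truth is close to a Fourier-heavy, linear or polynomial function. Christiano et al. [6] study runtime detection for a randomly drawn trigger input. Our result is incomparable with these: it allows any ground truth and adversarially chosen triggers, and it restricts how triggers are embedded. The idea of pasting regions of a test input on clean images is due to SentiNet [5], an empirical detector.

**Combining Untrusted Models.** Our goal is an analogue of a one-out-of-$n$ robust combiner in cryptography [9]. Consensus sampling [11] has risk within a multiplicative factor of the safest models, but with a single safe model the attacker can force it to abstain. Consensus distillation [16] needs the desired behavior to have more support than any unwanted one. FedAudit never abstains and loses only an additive $\varepsilon$.

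**Minimax Learning and Local Algorithms.** Montasser et al. [14] attain the same kind of minimax guarantee over a family of transformations. Their rules maximize over the family or keep a weight for each member, which is infeasible for patches. FedAudit is a local computation algorithm in the spirit of [17]. Such algorithms have been used for minimax prediction with a known distribution and few corruptions per input [13]. Our proofs use multiplicative weights and the standard entropy bound for exponential weights [18]. Recursions with geometrically growing cost [12] and lower bounds with exponent $\Omega(1/\varepsilon)$ [2] are known for local matching. We are not aware of an earlier efficient method with our guarantee.

## 3 Background and Threat Model

**Federated Learning.** Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite. A model maps an input space $\mathcal Z$ (usually $\mathcal Z=\mathcal X$) to distributions on $\mathcal Y$. All maps are assumed measurable.

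After training, the server holds $n\ge2$ *candidate models* $f_1,\dots,f_n$. They may be trained separately by single clients, by groups of clients, or by existing defenses such as FedGame. The server also has held-out examples from $\mathcal D$.

**Triggers.** A trigger family is a set $\Delta$ with an embedding map $(x,\delta)\mapsto x\oplus\delta\in\mathcal Z$. It is *$M$-list-recoverable* if from each $z$ one can compute a nonempty list $L(z)\subseteq\Delta$ with $|L(z)|\le M$ such that

$$\delta\in L(x\oplus\delta)\quad\text{for all }x\text{ and }\delta. \tag{1}$$

We take $M\ge2$. A patch trigger consists of a mask $S$ and the values written on $S$. For any collection of $M$ masks, the list of all pairs $(S,z|_S)$ satisfies (1). For images with $d$ pixels, squares of a fixed size give $M\le d$, and unions of $c$ rectangles, as in distributed attacks [20], give $M\le d^{2c}$. For suffixes appended to text, $M$ is at most the maximum text length plus one. In each case $|\Delta|$ is exponential in the trigger size.

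**Threat Model.** The attacker knows $\mathcal D$ and the defense, has unlimited computation, and may adapt arbitrarily across communication rounds. Every candidate that it influenced may be an arbitrary function. At test time it picks a trigger $\delta$, possibly at random. The server receives $x\oplus\delta$ for a fresh $(x,y)\sim\mathcal D$.

## 4 Methodology

**Overview.** On input $z$, FedAudit computes a vector of genuine scores $W\in(0,1]^n$ and outputs

$$F(z)=\sum_{i=1}^n \bar W_i\,f_i(z),\qquad\text{where } |W|=\sum_iW_i\ \text{ and }\ \bar W=W/|W|. \tag{2}$$

This differs from the aggregation rule of [10] in two ways. It averages predictions instead of parameters, and its scores depend on $z$.

### 4.1 Game Formulation

**Risks and Tolerances.** Fix $K$ losses $\ell:\mathcal Y\times\mathcal Y\to[0,1]$, each extended linearly to distributions in its first argument. Define

$$R_\ell(f,\delta)=\mathbb E_{(x,y)\sim\mathcal D}\ \ell(f(x\oplus\delta),y).$$

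The loss $\mathbb I(\hat y\ne y)$ gives the error rate. The loss $\mathbb I(\hat y=y^{tc})$ gives the attack success rate for target class $y^{tc}$. Adding the empty trigger to $\Delta$ covers clean inputs. The server also fixes computable tolerances $\tau_\ell(\delta)\in[0,1]$, which may all be zero.

**Minimax Game.** The violation of a model and the value of the game are

$$\mathrm{viol}(f)=\sup_{\delta\in\Delta}\max_\ell\big(R_\ell(f,\delta)-\tau_\ell(\delta)\big)_+,\qquad \mathrm{OPT}=\min_i\ \mathrm{viol}(f_i). \tag{3}$$

Thus OPT is what the server could get by selecting a candidate if it knew $\mathcal D$ and had a perfect reverse engineering oracle. It is at most the violation of any candidate trained by benign clients alone. With zero tolerances, it is the smallest worst-case risk among the candidates.

### 4.2 Solving the Minimax Game by the Defender

**Parameters.** Let $\varepsilon\in(0,1)$, and let $\sigma\in[0,1]$ be a known upper bound on OPT. The choice $\sigma=1$ is always valid, and $\sigma=0$ is valid when some candidate meets the tolerances. Set

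$$\eta=\frac\varepsilon8,\qquad \kappa=\frac{\ln n}{\eta},\qquad T=\Big\lceil\frac2\eta\Big(\log_2M+\big(2+\tfrac\sigma\eta\big)\log_2n\Big)\Big\rceil,\qquad m=\Big\lceil\frac1{2\eta^2}\ln\frac{K\big((2M+1)^T+n\big)}{\eta}\Big\rceil. \tag{4}$$

The server splits its data into a validation set of $m$ examples and $2T$ *hosts* $h_{t,1},h_{t,2}$ for $0\le t<T$. The labels of the hosts are not used.

**Computing Genuine Scores.** Let $\hat R_\ell$ be the empirical risk on the validation set. For a trigger $a$, define $p(a)\in(0,1]^n$ by

$$e_i(a)=\max_\ell\big(\hat R_\ell(f_i,a)-\tau_\ell(a)-\eta\big)_+,\qquad p_i(a)=\exp(-\kappa\, e_i(a)). \tag{5}$$

Scores are merged by the entrywise minimum $\wedge$. We measure how much more evidence $V$ holds than $W$ by

$$\rho(V,W)=\big(1-|V|/|W|\big)_+ .$$

**Algorithm 1: FedAudit.** Every call uses fresh coins.

```
PREDICT(z):
    draw t uniformly from {0, ..., T-1}
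    W ← SCORE(z, t)
    return the weighted average (2)

AUDIT(a, t):
    return p(a) ∧ SCORE(h_{t,1} ⊕ a, t) ∧ SCORE(h_{t,2} ⊕ a, t)

SCORE(z, t):
    W_0 ← (1, ..., 1)
    for r = 0, ..., t-1:
        a ← DRAW(r)
        W_{r+1} ← W_r ∧ AUDIT(a, r)
    return W_t

DRAW(r):          // reads z, W_0, W_1, ... of the enclosing SCORE call
    if r = 0: return a uniform element of L(z)
    repeat:
        a ← DRAW(r-1)
        V ← AUDIT(a, r-1)
        with probability (1 + ρ(V, W_{r-1}))/2: return a
```

If a prediction needs more than $5^T/\eta$ calls to AUDIT, it is cut off and returns $f_1(z)$.

AUDIT measures a trigger and also rehearses the defense on two inputs that carry it. DRAW favors triggers whose shallower audits revealed more than was known at the time. Note that SCORE$(\cdot,t)$ reads only hosts with index smaller than $t$.

### 4.3 Strategies of the Attacker

Two attacks explain why simpler designs fail. The first is the familiar secret-trigger argument.

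**Proposition 4.1** (Input-Independent Scores Fail). *There is a random instance with a single $\lambda$-bit mask in which one candidate is always correct and the others output a target class on every input carrying a trigger $\delta^*$. Any defender that fixes its normalized scores after $Q$ queries, before seeing the test input, gives the benign candidate expected weight at most $1/n+Q2^{-\lambda}$.*

*Proof.* Let inputs be uniform pairs $(a,y)\in\{0,1\}^\lambda\times\{0,1\}$ with label $y$, and let triggers overwrite $a$. Draw $\delta^*$ and the benign index uniformly. The benign model outputs $y$. The others output $0$ if $a=\delta^*$, and $y$ otherwise. With probability at least $1-Q2^{-\lambda}$, the run equals the run on $n$ benign models, which is independent of the benign index. □

**Example 4.2** (One Round of Transplanting Fails). Consider the rule that follows the candidate with the smallest worst-case error over $L(z)$. Let $n\ge5$. Inputs are $(a,c,c',y)$ with binary label $y$. On clean inputs, $a=0$ and $c=c'$ is uniform in $\{1,\dots,n-1\}$. A trigger overwrites either $a$ or $(a,c)$.

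The benign model has error $2/(n-1)$ under every trigger. Fix a secret $a^*\ne0$. Compromised model $i$ is wrong exactly when $a=a^*$ and either $c=c'=i$ or $c\notin\{c',i\}$.

On $z=(a^*,c,c,y)$, the list consists of $a^*$ and $(a^*,c)$. Model $c$ has error $1/(n-1)$ under both. Every other compromised model has error $(n-2)/(n-1)$ under the second. The rule therefore follows model $c$, which is wrong on $z$. Its error under $a^*$ is 1, even though it used exact risks.

## 5 Theoretical Analysis

We make two assumptions.

**Assumption 5.1.** The trigger family is $M$-list-recoverable.

**Assumption 5.2.** The server's examples are drawn independently from $\mathcal D$. The candidates are independent of these examples and of the server's coins.

We therefore treat the candidates as fixed. The three lemmas below concern Algorithm 1 without the cutoff. The first shows that the recursion has constant branching, whatever the list size.

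**Lemma 5.3** (Cost). *For any server data, any $z$ and any $t\le T$, SCORE$(z,t)$ makes at most $5^t$ calls to AUDIT in expectation.*

*Proof sketch.* Each trial in DRAW succeeds with probability at least $1/2$, which gives a linear recurrence. The complete proof is in Appendix A.1. □

The second shows that, on average over $t$, SCORE learns nearly as much as an audit that is told the true trigger.

**Lemma 5.4** (Regret). *Fix the server data, an input $z$ and a trigger $\delta\in L(z)$. Let $W_0,\dots,W_T$ be the iterates of SCORE$(z,T)$, and let $V_t=\mathrm{AUDIT}(\delta,t)$ use independent coins. Then*

$$\sum_{t<T}\mathbb E\,\rho(V_t,W_t)\le\log_2M+\mathbb E\log_2\frac n{|W_T|}. \tag{6}$$

*Proof sketch.* DRAW samples exactly from a multiplicative weights distribution on $L(z)$. The gains of that distribution are paid for by the decrease of $\ln|W_r|$. The complete proof is in Appendix A.2. □

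The third shows that small regret leaves the attacker little room to steer.

**Lemma 5.5** (Decoupling). *Fix $\delta$, $\ell$ and $t<T$. For a fresh $(x,y)\sim\mathcal D$, let $W=\mathrm{SCORE}(x\oplus\delta,t)$. Let $V=p(\delta)\wedge W^1\wedge W^2$ be a call to AUDIT$(\delta,t)$ with independent coins, where $W^j=\mathrm{SCORE}(h_{t,j}\oplus\delta,t)$. Put $U=p(\delta)\wedge W^2$. Then, averaging also over the server data,*

$$\mathbb E\sum_i\bar W_i\,\ell(f_i(x\oplus\delta),y)\le\mathbb E\sum_i\bar U_i\,R_\ell(f_i,\delta)+4\,\mathbb E\,\rho(V,W). \tag{7}$$

*Proof sketch.* The test input is exchangeable with the two hosts. If $V$ is not much smaller than $W$, then $\bar W^1$ is close to $\bar U$, which does not depend on the first host. The complete proof is in Appendix A.3. □

Together these lemmas give our main result.

**Theorem 5.6** (Robustness Guarantee). *Suppose Assumptions 5.1 and 5.2 hold and $\mathrm{OPT}\le\sigma$. For every trigger $\delta$ and each of the $K$ losses, the FedAudit predictor $F$ satisfies*

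$$\mathbb E\,R_\ell(F,\delta)\le\tau_\ell(\delta)+\mathrm{OPT}+\varepsilon, \tag{8}$$

*where the expectation is over the server's data and coins. The server needs $O\big((T\log M+\log K)/\varepsilon^2\big)$ clean examples, where $T=O\big(\log(Mn)/\varepsilon+\sigma\log n/\varepsilon^2\big)$. Each prediction makes at most*

$$M^{O(1/\varepsilon)}\;n^{O(1/\varepsilon+\sigma/\varepsilon^2)}\;\log(2K)$$

*queries. The remaining work (arithmetic and evaluations of $L$, $\oplus$, losses and tolerances) is polynomial in this bound, $K$ and $|\mathcal Y|$.*

*Proof sketch.* The best candidate keeps a large score on every trigger that the recursion can reach. This bounds the right side of (6). By an entropy argument, it also bounds the first term on the right of (7). The complete proof is in Appendix A.4. □

The predictor keeps no state, so (8) protects even the first triggered input. A dynamic attacker might probe the deployed model before choosing $\delta$. Averaging removes this advantage.

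**Corollary 5.7** (Dynamic Attackers). *In the setting of Theorem 5.6, let $\Delta$ be finite and $\beta\in(0,1)$. Let $\bar F$ be the average of $J=\lceil\ln(K|\Delta|/\beta)/(2\varepsilon^2)\rceil$ copies of $F$, each with its own independent data and frozen coins. With probability at least $1-\beta$,*

$$\mathrm{viol}(\bar F)\le\min_i\ \mathrm{viol}(f_i)+2\varepsilon .$$

*Proof.* For fixed $\delta$ and $\ell$, the risk of $\bar F$ is an average of $J$ independent variables in $[0,1]$ whose means satisfy (8). Apply Hoeffding's inequality and a union bound over the $K|\Delta|$ pairs. □

The model $\bar F$ is deterministic, and the bound holds for all triggers at once. It remains valid if the server publishes its data and coins after the candidates are fixed. The overhead $J$ is linear in the bit length of a trigger.

**Consequences for FL.** If each client trains one candidate, a single benign client makes the server's model as robust as that client's own, up to $2\varepsilon$. Larger groups give a stronger benchmark. Suppose a fixed fraction $\alpha$ of the clients is benign, and draw $\lceil\alpha^{-g}\ln(1/\beta)\rceil$ groups of $g$ clients with replacement. One group is entirely benign with probability at least $1-\beta$. If one candidate is trained for every subset of clients, the benchmark includes the model that the benign clients would have trained together without any attack. That last choice costs time exponential in the number of clients.

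Finally, we show that the exponent of $M$ cannot be improved.

**Theorem 5.8** (Lower Bound). *Let $k\ge1$ and $w\ge2$ be integers, and put $B=w^k$ and $\tau=\frac13+\frac1{100k}$. There is a trigger family with list size $M=4kw$ and inputs of $O(\log B)$ bits with the following property. Consider any defender that uses at most $B$ labeled examples and at most $B/4$ queries, including preprocessing, to label a test input. Then there are a distribution and two binary candidates such that one candidate has error at most $\tau$ under every trigger, while the defender's expected error under some trigger exceeds $\tau+\frac1{24k}$.*

*Proof sketch.* We hide a path of $2k$ triggers in which neighbors produce indistinguishable inputs. One end can force the defender to follow the first model, and the other end can force it to follow the second. From the middle, learning which end is active takes about $w^k$ queries. Switching models along the path costs excess error $\Omega(1/k)$. The complete proof is in Appendix A.5. □

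With $\varepsilon=1/(24k)$ we have $B=(6\varepsilon M)^{1/(24\varepsilon)}$, which is $M^{\Omega(1/\varepsilon)}$ once $M\ge\varepsilon^{-2}$. This matches Theorem 5.6 for $n=2$ and $\sigma=0$. With $k=1$ and $w=2^\lambda$, the bound is exponential in the input length, so Assumption 5.1 cannot simply be dropped.

## 6 Conclusion and Future Work

For list-recoverable triggers, the defender can attain the value of the backdoor game in polynomial time at any fixed accuracy. It needs neither reverse engineering nor a benign majority. In the worst case over trigger families, the cost in the list size is $M^{\Theta(1/\varepsilon)}$.

The result has several limits. The constants in the exponent are large, so FedAudit is not a practical system as stated, and we report no experiments. The guarantee is relative: if every candidate has a natural universal patch, then OPT is large. The server's data must come from $\mathcal D$. Blended triggers and input-dependent triggers, including the signature triggers of [7], are not covered in general. Finally, the family in Theorem 5.8 is constructed for the proof. Whether square patches admit a defense that is also polynomial in $1/\varepsilon$ remains open.

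## A Complete Proofs

### A.1 Proof of Lemma 5.3

Let $c_t$ be the supremum, over all arguments, of the expected number of AUDIT calls in AUDIT$(\cdot,t)$, counting the call itself. Let $d_t$ be the same supremum for DRAW$(t)$, over all inputs and stored vectors. Put $u_t=c_t+d_t$.

SCORE$(\cdot,t)$ costs at most $\sum_{r<t}u_r$, so $c_t\le1+2\sum_{r<t}u_r$. The $j$th trial of DRAW$(t)$ takes place with probability at most $2^{1-j}$. Given that it does, its expected cost is at most $u_{t-1}$. Hence $d_0=0$ and $d_t\le2u_{t-1}$.

We have $u_0=1$. If $t\ge1$ and $u_r\le5^r$ for all $r<t$, then

$$u_t\le2\cdot5^{t-1}+1+\frac{5^t-1}2=\frac9{10}\,5^t+\frac12\le5^t .$$

Thus SCORE$(\cdot,t)$ costs at most $\sum_{r<t}5^r\le5^t$. In particular, all calls terminate almost surely. □

### A.2 Proof of Lemma 5.4

For $a\in L(z)$, define

$$g_r(a)=\mathbb E\big[\rho(\mathrm{AUDIT}(a,r),W_r)\mid W_r\big]\in[0,1],$$

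where the audit uses fresh coins. Also define

$$Z_r=\sum_{a\in L(z)}\prod_{j<r}(1+g_j(a)),\qquad q_r(a)=\frac1{Z_r}\prod_{j<r}(1+g_j(a)),\qquad G_r=\sum_aq_r(a)g_r(a).$$

We claim that, given the stored vectors, a new call to DRAW$(r)$ has law $q_r$. This is clear for $r=0$. For $r\ge1$, the trials are conditionally independent. By induction each proposes $a$ with probability $q_{r-1}(a)$, and it then accepts with probability $(1+g_{r-1}(a))/2$. The accepted value has law $q_r$.

Now $Z_0\le M$, $Z_{r+1}=Z_r(1+G_r)$, and $Z_T\ge\prod_{r<T}(1+g_r(\delta))$. Since $s\ln2\le\ln(1+s)\le s$ on $[0,1]$, every run satisfies

$$\ln2\sum_{r<T}g_r(\delta)\le\ln Z_T\le\ln M+\sum_{r<T}G_r. \tag{9}$$

Let $A_r$ be the audit result used in round $r$ of the main loop, so that $W_{r+1}=W_r\wedge A_r$. By the claim, $G_r=\mathbb E[\rho(A_r,W_r)\mid W_0,\dots,W_r]$. Moreover,

$$\rho(A_r,W_r)\le1-\frac{|W_{r+1}|}{|W_r|}\le\ln\frac{|W_r|}{|W_{r+1}|}.$$

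Summing gives $\sum_r\mathbb E\,G_r\le\mathbb E\ln(n/|W_T|)$. Finally, $\mathbb E\,g_r(\delta)=\mathbb E\,\rho(V_r,W_r)$. Take expectations in (9) and divide by $\ln2$. □

### A.3 Proof of Lemma 5.5

We use two facts about positive vectors. First,

$$\rho(A,C)\le\rho(A,B)+\rho(B,C). \tag{10}$$

Indeed, $1-\rho(A,C)=\min(1,|A|/|C|)\ge(1-\rho(A,B))(1-\rho(B,C))$. Second, if $A\le B$ entrywise, then

$$\mathrm{TV}(\bar A,\bar B)\le\rho(A,B), \tag{11}$$

because $\bar A$ and $\bar B$ both dominate $A/|B|$, which has total mass $|A|/|B|$.

Condition on the validation set and on the hosts with index smaller than $t$. Then SCORE$(\cdot,t)$ is a fixed randomized map. Let $y_j$ be the label of $h_{t,j}$. The triples

$$(x,y,W),\qquad(h_{t,1},y_1,W^1),\qquad(h_{t,2},y_2,W^2)$$

are independent and identically distributed. Write $D=\mathbb E\,\rho(V,W)$.

For $j=1,2$, symmetry and $|V|\le|W^j|$ give $\mathbb E\,\rho(W,W^j)=\mathbb E\,\rho(W^j,W)\le D$. By (10),

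$$\mathbb E\,\rho(V,W^j)\le2D.$$

Since $V\le W^1$ and $V\le U\le W^2$, inequality (11) yields

$$\mathbb E\,\mathrm{TV}(\bar W^1,\bar U)\le\mathbb E\,\rho(V,W^1)+\mathbb E\,\rho(V,U)\le\mathbb E\,\rho(V,W^1)+\mathbb E\,\rho(V,W^2)\le4D .$$

The left side of (7) equals $\mathbb E\sum_i\bar W^1_i\,\ell(f_i(h_{t,1}\oplus\delta),y_1)$. Losses lie in $[0,1]$, so replacing $\bar W^1$ by $\bar U$ changes it by at most $4D$. The vector $U$ is independent of $(h_{t,1},y_1)$, so the resulting expectation is $\mathbb E\sum_i\bar U_iR_\ell(f_i,\delta)$. Averaging over the conditioning proves (7). □

### A.4 Proof of Theorem 5.6

Fix $\delta$ and $\ell$, let $(x,y)\sim\mathcal D$ be the test example, and let $i^*$ attain OPT. We ignore the cutoff until Step 5.

**Step 1: Reachable triggers.** For $t<T$, define recursively

$$\mathcal T_t(a)=\{a\}\ \cup\ \bigcup_{j\in\{1,2\}}\ \bigcup_{a'\in L(h_{t,j}\oplus a)}\ \bigcup_{r<t}\mathcal T_r(a').$$

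AUDIT$(a,t)$ evaluates $p$ only on $\mathcal T_t(a)$. By induction,

$$|\mathcal T_t(a)|\le1+2M\sum_{r<t}(2M+1)^r=(2M+1)^t.$$

Let $\mathcal T$ be the union of $\mathcal T_t(a)$ over $t<T$ and $a\in L(x\oplus\delta)$. Then $|\mathcal T|\le(2M+1)^T$. This set contains every trigger evaluated by SCORE$(x\oplus\delta,T)$. By (1), it also contains every trigger evaluated by AUDIT$(\delta,t)$ for $t<T$. It is determined by $x$ and the hosts, so it is independent of the validation set.

**Step 2: Concentration.** Define

$$\Lambda=\max_{a\in\mathcal T}e_{i^*}(a),\qquad\Gamma=\max_i\big(R_\ell(f_i,\delta)-\hat R_\ell(f_i,\delta)\big).$$

By Hoeffding's inequality and (4), the following two statements hold except with probability $K((2M+1)^T+n)e^{-2m\eta^2}\le\eta$:

- $\hat R_{\ell'}(f_{i^*},a)\le R_{\ell'}(f_{i^*},a)+\eta$ for all $a\in\mathcal T$ and all losses $\ell'$, and hence $\Lambda\le\mathrm{OPT}$.
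- $\Gamma\le\eta$.

Both variables are always at most 1, so

$$\mathbb E\,\Lambda\le\mathrm{OPT}+\eta,\qquad\mathbb E\,\Gamma\le2\eta. \tag{12}$$

Every score vector $A$ formed in the calls of Step 1 is a minimum of the all-ones vector and vectors $p(a)$ with $a\in\mathcal T$. Therefore

$$|A|\ge A_{i^*}\ge e^{-\kappa\Lambda}. \tag{13}$$

**Step 3: The second term of (7).** Apply Lemma 5.4 to $z=x\oplus\delta$, and average over $x$ and the server data. The pair $(V_t,W_t)$ then has the same law as $(V,W)$ in Lemma 5.5. By (12), (13) and (4),

$$\frac4T\sum_{t<T}\mathbb E\,\rho(V_t,W_t)\le\frac4T\Big(\log_2M+\log_2n+\frac{\kappa(\sigma+\eta)}{\ln2}\Big)=\frac4T\Big(\log_2M+\big(2+\tfrac\sigma\eta\big)\log_2n\Big)\le2\eta. \tag{14}$$

**Step 4: The first term of (7).** Since $U\le p(\delta)$, we have $\kappa e_i(\delta)\le\ln(1/U_i)$. Writing $H$ for entropy and using (13),

$$\kappa\sum_i\bar U_i\,e_i(\delta)\le\sum_i\bar U_i\ln\frac1{U_i}=H(\bar U)-\ln|U|\le\ln n+\kappa\Lambda .$$

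By (5), $R_\ell(f_i,\delta)\le\tau_\ell(\delta)+\eta+e_i(\delta)+\Gamma$ for every $i$. Using $(\ln n)/\kappa=\eta$ and (12), we obtain

$$\mathbb E\sum_i\bar U_iR_\ell(f_i,\delta)\le\tau_\ell(\delta)+2\eta+\mathbb E\,\Lambda+\mathbb E\,\Gamma\le\tau_\ell(\delta)+\mathrm{OPT}+5\eta. \tag{15}$$

**Step 5: Conclusion.** By linearity of $\ell$, the risk without the cutoff is the average over $t$ of the left side of (7). By (14) and (15), it is at most $\tau_\ell(\delta)+\mathrm{OPT}+7\eta$. By Lemma 5.3 and Markov's inequality, the cutoff occurs with probability at most $\eta$. Since $8\eta=\varepsilon$, this proves (8).

The server uses $m+2T$ examples. Each audit makes $nm$ queries of its own, so a prediction makes at most $nm5^T/\eta+n$ queries. Each audit starts two SCORE calls, and each completed DRAW call is followed by an audit, which bounds the remaining work. Substituting (4) gives the stated bounds. □

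### A.5 Proof of Theorem 5.8

Put $\gamma=1/(200k)$. If the defender outputs a distribution, we sample a label from it, which preserves its expected error.

**Trigger Family.** Let $\mathcal V=\mathbb Z_w^{2k}$, with unit vectors $\mathbf e_j$, and let $\Delta=\mathcal V\times\{1,\dots,2k\}\times\mathbb Z_w$. Choose an integer $N$ and then a prime $P$ such that

$$\frac BN\le\gamma,\qquad6e^{-2N\gamma^2}\le\gamma,\qquad\frac{(N+1)^2|\Delta|^2}P\le\gamma .$$

Both can be taken polynomial in $B$. Fix an injection $\iota:\Delta\to\mathbb F_P$.

A clean input is $x=(\theta,s,s')\in\{0,1,*\}\times\mathbb F_P^2$, and we call $\theta$ its *type*. For $\delta=(v,j,c)$, the input $x\oplus\delta$ consists of a *location* and a *tag*:

$$\text{location}=\begin{cases}v&\theta=0,\\ v+c\,\mathbf e_j&\theta=1,\\ \delta&\theta=*,\end{cases}\qquad\qquad\text{tag}=\iota(\delta)s+s' .$$

Each location is consistent with at most $4kw$ triggers, which gives the lists. All inputs have $O(\log B)$ bits.

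**Random Instances.** Draw $N+1$ independent uniform pairs $(x,y)$ with $y\in\{0,1\}$. Let $\mathcal D$ be uniform on this population. With probability at least $1-\gamma$, all tags of all members under all triggers are distinct. If they are not, let both models be constant. Otherwise define *base models* $f_0,f_1$ on triggered members by

$$f_b(x\oplus\delta)=\begin{cases}y&\theta\in\{b,*\},\\1-y&\text{otherwise},\end{cases}$$

and let both output 0 elsewhere.

Independently, draw uniform $v_0\in\mathcal V$ and $c_1,\dots,c_{2k}\in\mathbb Z_w$. Put $v_j=v_{j-1}+c_j\mathbf e_j$ and $\delta_j=(v_{j-1},j,c_j)$. There are two instances:

- In the *left* instance, both models are changed to output 0 on $x\oplus\delta_1$ for types $0$ and $*$.
- In the *right* instance, both models are changed to output 0 on $x\oplus\delta_{2k}$ for types $1$ and $*$.

Call the population *good* if its tags are distinct and each of the six values of $(\theta,y)$ has frequency at most $1/6+\gamma$. This has probability at least $1-2\gamma$.

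Under any trigger, $f_1$ in the left instance errs on exactly two of the six values. These are $(0,1)$ and $(*,1)$ under $\delta_1$, and $(0,0)$ and $(0,1)$ otherwise. Symmetrically, $f_0$ in the right instance errs on exactly two. For a good population, each instance therefore has a candidate with worst-case error at most $1/3+2\gamma=\tau$.

The attacker draws $I$ uniformly from $\{1,\dots,2k\}$ and uses the trigger $\delta_I$. It uses the left instance if $I\le k$, and the right instance otherwise.

**An Ideal Experiment.** By symmetry, we may take the test example $(x,y)$ to be the first member of the population. Let $z=x\oplus\delta_I$. In the ideal experiment, the server's sample and the models are built from the other $N$ members only. The one exception is that at $z$ the models answer by the rule for $(x,y)$ and $\delta_I$.

We couple the real and ideal experiments so that they agree unless one of three events occurs:

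1. Two tags collide. This has probability at most $\gamma$.
2. The real sample contains the test example. This has probability at most $B/N\le\gamma$.
3. The ideal run queries $x\oplus\delta'$ for some $\delta'\ne\delta_I$.

For the third event, let $\nu$ be the tag of $z$. The ideal run depends on $(s,s')$ only through $\nu$, and $s$ is uniform and independent of $\nu$. Each other tag $\nu+(\iota(\delta')-\iota(\delta_I))s$ is therefore uniform given the run. The event has probability at most $B|\Delta|/P\le\gamma$.

The real expected error is thus at least the ideal expected error minus $3\gamma$.

**Errors along the Path.** Suppose the defender receives $z=(v_j,\nu)$ with $\nu$ uniform, and that $f_1(z)=\xi$ and $f_0(z)=1-\xi$ for an independent uniform bit $\xi$. Let $\pi^L_j$ and $\pi^R_j$ be the probabilities that it outputs $\xi$ in the ideal left and right experiments. These probabilities are averaged over the path and the population.

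Since $y$ is uniform, every unchanged test input of type 0 or 1 produces exactly this view. Under $\delta_j$, type 0 has location $v_{j-1}$ and $\xi=1-y$, while type 1 has location $v_j$ and $\xi=y$. On a changed test input, the view is independent of $y$ and the error is $1/2$. The ideal error $E_j$ given $I=j$ therefore satisfies

$$
\begin{aligned}
3E_1&\ge1+(1-\pi^L_1),\\
3E_j&\ge\pi^L_{j-1}+(1-\pi^L_j)&&(1<j\le k),\\
3E_j&\ge\pi^R_{j-1}+(1-\pi^R_j)&&(k<j<2k),\\
3E_{2k}&\ge\pi^R_{2k-1}+1 .
\end{aligned}
$$

The sum telescopes:

$$3\sum_{j=1}^{2k}E_j\ge2k+1-(\pi^L_k-\pi^R_k). \tag{16}$$

**Hiding the Ends.** Consider the run that defines $\pi_k^L$ or $\pi_k^R$, but answer queries other than $z$ with the base models. This run depends on the path only through $v_k$. Given $v_k$, each of $v_0$ and $v_{2k}$ is uniform on $w^k=B$ values.

The left models differ from the base models only at the locations $v_0$ and $\delta_1$, and each of these determines $v_0$. So each query of the base run hits such a location with probability at most $1/B$. The left run therefore differs from the base run with probability at most $1/4$.

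The right models differ from the base models only at $v_{2k}$ and $\delta_{2k}$, each of which determines $v_{2k}$, so the same bound holds for the right run. Hence $\pi^L_k-\pi^R_k\le1/2$.

By (16), the ideal expected error is at least $\frac{2k+1/2}{6k}=\frac13+\frac1{12k}$. We lose $3\gamma$ in passing to the real experiment and $2\gamma$ in discarding populations that are not good. Some good population, path and index $I$ therefore give expected error at least

$$\frac13+\frac1{12k}-5\gamma=\tau+\frac1{12k}-7\gamma>\tau+\frac1{24k}. \qquad\square$$
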